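\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\tb}{\overline{\theta}}
\newcommand{\kb}{\overline{\kappa}}
\newcommand{\Yb}{\overline{Y}}
\newcommand{\cn}[1]{\|#1\|_{\mathrm c}}
\newcommand{\Ln}[1]{\|#1\|_{L^2}}

\title{A Short Proof of the Mean-Field Limit\\ for Massive Mixtures of Online Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ensemble of online predictors can be coordinated through a Nash equilibrium, but each agent must then observe all the others. Yang, Emerson, Tavakoli and Kratsios proposed a decentralized substitute and showed that the two policies give the same mean prediction as the number $N$ of agents grows. Their proof splits the $N$-agent Riccati system into blocks and rescales the blocks. We give a proof that never writes this system down. We measure a polynomial by the sum of the absolute values of its coefficients, and check that an $O(1/N)$ error in this norm is still $O(1/N)$ after one step of dynamic programming. The argument also gives the rate $N^{-1/2}$ and the existence of the equilibrium for large $N$, and the latent states need be neither identically distributed nor bounded. As in the original derivation, the current latent states must be independent of the current predictions. An example shows that this cannot be omitted.
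\end{abstract}

\section{Introduction}

In federated prediction with proprietary agents, each client keeps its encoder private and adjusts only a linear output layer. Treating these adjustments as a dynamic game leads to a Nash policy that uses the predictions of the whole ensemble~\cite{YTEK25}. Yang, Emerson, Tavakoli and Kratsios~\cite{MEMOA} replace it by a policy in which an agent uses only its own prediction and one deterministic trajectory. Their main guarantee~\cite[Theorem~3]{MEMOA} says that the mean prediction converges to this trajectory under either policy.

The proof in~\cite[Appendices~B--D]{MEMOA} derives $N$ coupled Riccati equations, finds their block structure by permutation arguments, expands six block recursions, and rescales them by powers of $N$. It passes through ten lemmas, two propositions and six corollaries. Most of what it computes disappears from the limiting policy, which suggests a question.
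\begin{center}
\fbox{Can one pass to the limit without first solving the $N$-agent game explicitly?}
\end{center}

\paragraph{Contributions.}
We show that one can. A single backward induction proves that the $N$-agent value functions and policies lie within $O(1/N)$ of their mean-field counterparts, in the $\ell^1$ norm of their coefficients (Theorem~\ref{thm:policy}). The mean-field limit then follows from a variance estimate (Theorem~\ref{thm:main}). There are no finite-$N$ formulas, permutation arguments or rescaled variables, and three of the six limiting recursions of~\cite{MEMOA} are never needed. The only outside tools are the Neumann series and the Cauchy--Schwarz and Minkowski inequalities.

\paragraph{Organization of the Paper.}
Section~\ref{sec:prelim} recalls the game and Section~\ref{sec:main} states the results. Section~\ref{sec:example} explains the independence hypothesis, and Section~\ref{sec:concl} concludes. Appendices~\ref{app:policy} and~\ref{app:main} contain the complete proofs. Appendix~\ref{app:dictionary} matches our formulas with those of~\cite{MEMOA} and records the misprints that must be corrected there.

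\subsection{Related Work}

\paragraph{Dimension Reduction in Linear-Quadratic Games.}
Mean-field games originate in~\cite{HCM07,LL07}. The only earlier proof of the present theorem that we know is that of~\cite{MEMOA}, which follows the symmetry and rescaling method of Huang and Zhou~\cite{HZ18} and Huang and Yang~\cite{HY21}. In discrete time, Arabneydi, Aghdam and Malham\'e~\cite{AAM19} obtain a Riccati equation of fixed size for each $N$ by passing to deviations from the mean. Their noise is additive, whereas here it multiplies the action. Both methods derive exact finite-$N$ equations before taking the limit.

\paragraph{Comparison with the Master Equation.}
The idea of comparing the $N$-player value functions with the mean-field value function, evaluated at the empirical state, is due to Cardaliaguet, Delarue, Lasry and Lions~\cite{CDLL19}. Our recursion~\eqref{eq:v} is a discrete-time master equation. H\"ofer, Soner and Y{\i}lmaz~\cite{HSY25} study such equations on finite state spaces and prove convergence over short horizons.

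\paragraph{Estimates Uniform in the Population Size.}
Huang and Zhou already use the entrywise $\ell^1$ norm of the Riccati matrices to define asymptotic solvability~\cite[Definition~2]{HZ18}, and then analyze it through the block decomposition. Cirant and Redaelli~\cite{CR24} estimate continuous-time Riccati systems uniformly in $N$ without symmetry. Our contribution is to carry out the comparison of~\cite{CDLL19} directly in the norm of~\cite{HZ18}, where it reduces to elementary operations on polynomials. No result of these papers is used in our proofs.

\subsection{Notation and Conventions}

Let $[N]=\{1,\dots,N\}$. A bold letter denotes an $N$-tuple, as in $\bx=(x^1,\dots,x^N)$, and $x^{(N)}=\frac1N\sum_n x^n$ is its average. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\Ln{\xi}=(\E\|\xi\|^2)^{1/2}$. Constants $C$ may change from line to line and depend on the data of the model, but never on $N$ or on an agent index.

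The \emph{coefficient norm} $\cn{p}$ of a polynomial $p$ in scalar variables is the sum of the absolute values of its coefficients. For a vector or matrix of polynomials we take the maximum over the entries. We call $p$ \emph{bounded} if $\cn p\le C$, and write
\[
p\approx q\qquad\text{if}\qquad \cn{p-q}\le C/N .
\]
For example, $\cn{x^{(N)}}=1$ for every $N$. The coefficient norm of a linear map is its largest absolute row sum, which is its operator norm on $\ell^\infty$. A \emph{quadratic} is a polynomial of degree at most two.

\section{Preliminaries on the Dynamic Game}\label{sec:prelim}

\subsection{The Finite Population Model}

Fix a horizon $T$, targets $y_0,\dots,y_T\in\R^{d_y}$, matrices $\theta,\tb\in\R^{d_y\times d_y}$, and constants $\alpha,\kappa,\kb,\gamma>0$. Agent $n$ has random latent states $Z^n_t\in\R^{d_y\times d_z}$ and chooses actions $\beta^n_t\in\R^{d_z}$. Its prediction follows
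\begin{equation}\label{eq:dyn}
Y^n_{t+1}=\theta Y^n_t+\tb Y^{(N)}_t+Z^n_t\beta^n_t,\qquad Y^n_0=y_0 .
\end{equation}
With $w_t=e^{-\alpha(T-1-t)}$, its cost is
\[
\E\sum_{t=0}^{T-1}\Big(c_t\big(Y^n_{t+1},Y^{(N)}_{t+1}\big)+w_t\gamma\|\beta^n_t\|^2\Big),
\qquad
c_t(x,m)=w_t\big(\kappa\|y_{t+1}-x\|^2+\kb\|x-m\|^2\big).
\]

\begin{assumption}[Common First and Second Moments]\label{as:moments}
For each $t$ there is a square-integrable random matrix $Z_t$, not depending on $N$, such that the entries of every $Z^n_t$ have the same means and covariances as those of $Z_t$. Entries of $Z^n_t$ and $Z^k_t$ are uncorrelated for $n\ne k$. We write $M_t=\E Z_t$.
\end{assumption}

This is~\cite[Assumption~1]{MEMOA}, as one sees by letting the matrix $W$ there range over the matrix units.

\subsection{The Centralized Policy}

As in~\cite[Appendix~B]{MEMOA}, the centralized policy is the feedback Nash equilibrium produced by dynamic programming~\cite{BO99}. Set $V^n_T=0$. Given $V^1_{t+1},\dots,V^N_{t+1}$ and a state $\bx$, consider the \emph{stage game} in which agent $n$ chooses $b^n$ to minimize
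\begin{equation}\label{eq:stage}
\cJ^n_t(\bx,\bb)=w_t\gamma\|b^n\|^2+\E\big[c_t(X^n,X^{(N)})+V^n_{t+1}(\mathbf X)\big],
\qquad X^k=\theta x^k+\tb x^{(N)}+Z^k_tb^k .
\end{equation}
If this game has a unique Nash equilibrium $\widehat\bb_t(\bx)$ for every $\bx$, put $V^n_t(\bx)=\cJ^n_t(\bx,\widehat\bb_t(\bx))$ and continue. The \textbf{centralized policy} is $\widehat\beta^n_t=\widehat b^n_t(\widehat{\mathbf Y}_t)$, where $\widehat{\mathbf Y}$ is the resulting solution of~\eqref{eq:dyn}. Theorems~1 and~2 of~\cite{MEMOA} expand this definition in matrix form.

\section{Main Results}\label{sec:main}

\subsection{The Decentralized Policy}

Start from $\Lambda_1(T)=\Lambda_2(T)=0$ and $\chi_1(T)=0$. For $t=T-1,\dots,0$, suppressing the index $t$, set
\begin{equation}\label{eq:PR}
\begin{gathered}
P=w(\kappa+\kb)I+\Lambda_1(t+1),\qquad R=-w\kb I+\Lambda_2(t+1),\qquad s=-w\kappa y_{t+1}+\chi_1(t+1),\\
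F=w\gamma I+\E[Z^\top PZ],\qquad K=M^\top RM .
\end{gathered}
\end{equation}
Define the gains $G_1,G_2,H$ at time $t$ by
\begin{equation}\label{eq:gains}
\begin{gathered}
G_1=-F^{-1}M^\top P\theta,\qquad H=-(F+K)^{-1}M^\top s,\\
G_1+G_2=-(F+K)^{-1}M^\top(P+R)(\theta+\tb),
\end{gathered}
\end{equation}
and update
\begin{equation}\label{eq:ric}
\begin{gathered}
\Lambda_1(t)=\theta^\top P(\theta+MG_1),\qquad \chi_1(t)=\theta^\top\big((P+R)MH+s\big),\\
\Lambda_1(t)+\Lambda_2(t)=\theta^\top(P+R)\big(\theta+\tb+M(G_1+G_2)\big).
\end{gathered}
\end{equation}

\begin{assumption}[The Decentralized Policy Is Defined]\label{as:defined}
The inverses in~\eqref{eq:gains} exist for every $t$.
\end{assumption}

The same inverses enter the definition of the policy in~\cite{MEMOA}, so the theorem there presupposes this assumption. Put $g_t(x,m)=G_1(t)x+G_2(t)m+H(t)$. The mean-field trajectory and the \textbf{decentralized policy} are
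\begin{equation}\label{eq:dec}
\Yb_0=y_0,\qquad \Yb_{t+1}=(\theta+\tb)\Yb_t+M_t\,g_t(\Yb_t,\Yb_t),\qquad
\check\beta^n_t=g_t(\check Y^n_t,\Yb_t),
\end{equation}
where $\check{\mathbf Y}$ is the resulting solution of~\eqref{eq:dyn}. This is Algorithm~1 of~\cite{MEMOA} with its misprints corrected; see Appendix~\ref{app:dictionary}.

We shall compare $V^n_t$ with the cost $v_t(x,m)$ of an agent at $x$ in an infinite population with mean $m$. Set $v_T=0$ and $u_t=c_t+v_{t+1}$, and define
\begin{equation}\label{eq:v}
\begin{aligned}
j_t(x,m,b,a)&=w_t\gamma\|b\|^2+\E\,u_t\big(\theta x+\tb m+Z_tb,\ (\theta+\tb)m+M_ta\big),\\
v_t(x,m)&=j_t\big(x,m,g_t(x,m),g_t(m,m)\big).
\end{aligned}
\end{equation}
Here $b$ is the agent's action and $a$ is the population's mean action. The functions $u_t,j_t,v_t$ are quadratics that do not depend on $N$.

\subsection{Main Guarantees}

The first theorem replaces the whole analysis of the finite-$N$ Riccati system.

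\begin{theorem}[Mean-Field Approximation of the Centralized Policy]\label{thm:policy}
Under Assumptions~\ref{as:moments} and~\ref{as:defined}, there is $N_0$ such that the following holds for $N\ge N_0$ and $0\le t<T$. The stage game has a unique Nash equilibrium, $\widehat\bb_t$ is affine, each $V^n_t$ is a nonnegative quadratic, and
\[
\widehat b^n_t(\bx)\approx g_t(x^n,x^{(N)}),\qquad V^n_t(\bx)\approx v_t(x^n,x^{(N)}),\qquad n\in[N].
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:policy}.\end{proof}

The second is~\cite[Theorem~3]{MEMOA}, with a rate.

\begin{theorem}[Common Limit of the Mean Predictions]\label{thm:main}
Let Assumptions~\ref{as:moments} and~\ref{as:defined} hold. Suppose that, under each of the two policies, $(Z^1_t,\dots,Z^N_t)$ is independent of the current predictions $(Y^1_t,\dots,Y^N_t)$ for every $t<T$. Then, for $N\ge N_0$ and $0\le t\le T$,
\[
\Ln{\widehat Y^{(N)}_t-\Yb_t}+\Ln{\check Y^{(N)}_t-\Yb_t}\le \frac{C}{\sqrt N}.
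\]
In particular, $\E\|\widehat Y^{(N)}_t-\Yb_t\|$, $\E\|\check Y^{(N)}_t-\Yb_t\|$ and $\E\|\widehat Y^{(N)}_t-\check Y^{(N)}_t\|$ all tend to zero as $N\to\infty$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The statement in~\cite{MEMOA} also asks that $Z^1_t,\dots,Z^N_t$ be i.i.d.\ and uniformly bounded. Neither condition is needed here.

\section{The Independence Hypothesis}\label{sec:example}

Independence of the latent states from the current predictions holds, for instance, when the tuples $(Z^1_t,\dots,Z^N_t)$ are independent over time. It is a standing convention of~\cite{MEMOA}: it is invoked explicitly in Appendix~B there to obtain~\eqref{eq:stage}, although it is not repeated in Theorem~3. Without it that theorem is false.

To see this, take $d_y=d_z=1$, $T=2$, $\theta=\kappa=\kb=\gamma=1$, $\tb=0$ and $(y_0,y_1,y_2)=(0,1,0)$. Let $Z^n_0=Z^n_1=\zeta^n$, with the $\zeta^n$ independent and uniform on $\{0,2\}$. At each time the latent states are i.i.d.\ and bounded. Equations~\eqref{eq:PR}--\eqref{eq:ric} give
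\[
G_1(1)=-\tfrac25,\qquad G_2(1)=\tfrac3{20},\qquad H(1)=0,\qquad h:=H(0)=\frac{w_0}{4w_0+39/20}>0 .
\]
Thus $\check Y^n_1=h\zeta^n$ and $\Yb_1=h$. Since $\E\zeta^n=1$ and $\E(\zeta^n)^2=2$,
\[
\E\check Y^{(N)}_2=h-\tfrac45h+\tfrac3{20}h=\tfrac7{20}h\quad\text{for every }N,
\qquad\text{whereas}\qquad \Yb_2=\tfrac34h .
\]
The misprints listed in Appendix~\ref{app:dictionary} do not affect this example.

\section{Conclusions, Limitations, and Future Work}\label{sec:concl}

The mean-field limit of~\cite{MEMOA} follows from the stability of one dynamic programming step in a norm that does not grow with $N$. Our constants depend on the horizon, and the independence hypothesis generally fails for encoders with memory. It would be useful to find the correct limiting policy for such encoders. As Section~\ref{sec:example} shows, it must account for the covariance between an agent's latent state and its prediction.

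\appendix

\section{Proof of the Approximation of the Centralized Policy}\label{app:policy}

We need two short lemmas. The first says that $g_t$ solves the first-order condition of the limiting stage game.

\begin{lemma}\label{lem:mf}
For $0\le t<T$, with $F$ and $K$ taken at time $t$,
\begin{equation}\label{eq:foc}
\tfrac12\nabla_b\, j_t(x,m,b,a)=F\big(b-g_t(x,m)\big)+K\big(a-g_t(m,m)\big).
\end{equation}
\end{lemma}

\begin{proof}
We prove~\eqref{eq:foc} by backward induction, together with
\begin{equation}\label{eq:gradv}
\tfrac12\nabla_xv_t(x,m)=\Lambda_1(t)x+\Lambda_2(t)m+\chi_1(t),
\end{equation}
which is trivial at $T$. If~\eqref{eq:gradv} holds at $t+1$, then $\frac12\nabla_xu_t(x,m)=Px+Rm+s$. Differentiating~\eqref{eq:v} gives
\[
\tfrac12\nabla_b\, j_t=Fb+Ka+M^\top\big[P\theta(x-m)+(P+R)(\theta+\tb)m+s\big].
\]
By~\eqref{eq:gains}, the last term is $-FG_1(x-m)-(F+K)g_t(m,m)=-Fg_t(x,m)-Kg_t(m,m)$. This proves~\eqref{eq:foc}.

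In particular $\nabla_bj_t$ vanishes at the point defining $v_t$, so only the first argument of $j_t$ contributes to $\nabla_xv_t$. At that point the second argument of $u_t$ is $m'=(\theta+\tb)m+Mg_t(m,m)$, and the first has mean $m'+(\theta+MG_1)(x-m)$. Hence
\[
\tfrac12\nabla_xv_t=\theta^\top\big[P(\theta+MG_1)(x-m)+(P+R)m'+s\big],
\]
which is~\eqref{eq:gradv} by~\eqref{eq:ric}.
\end{proof}

The second lemma says that $\approx$ is preserved by differentiation, bounded substitution and expectation, however many variables there are.

\begin{lemma}\label{lem:calc}
Let $p$ be a quadratic.
\begin{enumerate}
\item[(a)] Every partial derivative of $p$ has coefficient norm at most $2\cn p$.
\item[(b)] If $\ell,\ell'$ are polynomial maps with coefficient norms at most $\rho$, where $\rho\ge1$, then
\[
\cn{p\circ\ell}\le\rho^2\cn p,\qquad \cn{p\circ\ell-p\circ\ell'}\le2\rho\,\cn p\,\cn{\ell-\ell'} .
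\]
\item[(c)] Let $q$ be a polynomial whose variables include the entries of $Z^1_t,\dots,Z^N_t$, of total degree at most two in those entries. Then $\cn{\E q}\le C\cn q$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the triangle inequality it suffices to treat a single monomial. Then (a) is clear. Part (b) follows from $\cn{f_1f_2}\le\cn{f_1}\cn{f_2}$ and $f_1f_2-f_1'f_2'=(f_1-f_1')f_2+f_1'(f_2-f_2')$. For (c), Cauchy--Schwarz bounds the expectation of a product of at most two entries by $\max(1,\E\|Z_t\|^2)$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
The assertions about $V^n_t$ are trivial at $t=T$. Assume them at $t+1$, and drop the index $t$.

\medskip\noindent
\textbf{Step 1: The stage costs.} We claim that
\begin{equation}\label{eq:J}
\cJ^n(\bx,\bb)\approx j(x^n,x^{(N)},b^n,b^{(N)}).
\end{equation}
In~\eqref{eq:stage}, $\mathbf X$ is a bounded polynomial map of $\bx$, $\bb$ and the entries of the $Z^k$, and it is affine in those entries. The induction hypothesis and Lemma~\ref{lem:calc}(b),(c) therefore give
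\[
\cJ^n\approx w\gamma\|b^n\|^2+\E\,u(X^n,X^{(N)}).
\]
Write $X^{(N)}=\mu+\eta$, where
\[
\mu=(\theta+\tb)x^{(N)}+Mb^{(N)},\qquad \eta=\frac1N\sum_k(Z^k-M)b^k .
\]
Here $u$ is a fixed quadratic, $\mu$ is not random, and $\E\eta=0$. So $\E\,u(X^n,\mu+\eta)-\E\,u(X^n,\mu)$ is a fixed linear combination of the entries of $\E[\eta X^{n\top}]$ and $\E[\eta\eta^\top]$. Let $\Sigma(b)=\operatorname{Cov}(Zb)$, a fixed matrix of quadratics. By Assumption~\ref{as:moments},
\[
\E[\eta X^{n\top}]=\frac1N\Sigma(b^n)\approx0,\qquad \E[\eta\eta^\top]=\frac1{N^2}\sum_k\Sigma(b^k)\approx0 .
\]
Finally, $w\gamma\|b^n\|^2+\E\,u(X^n,\mu)$ is the right side of~\eqref{eq:J}, since it depends only on the first two moments of $Z^n$.

\medskip\noindent
\textbf{Step 2: The equilibrium.} Each $\cJ^n$ is a nonnegative quadratic, hence convex. The Nash equilibria are therefore exactly the solutions of $\nabla_{b^n}\cJ^n=0$, $n\in[N]$.

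Change variables from $\bb$ to $\delta^k=b^k-g(x^k,x^{(N)})$. This is a bounded substitution, and $\delta^{(N)}=b^{(N)}-g(x^{(N)},x^{(N)})$ because $g$ is affine. Differentiating~\eqref{eq:J} and using Lemma~\ref{lem:calc}(a),(b) and Lemma~\ref{lem:mf}, we get
\[
\tfrac12\nabla_{b^n}\cJ^n\approx\tfrac12\nabla_bj+\tfrac1{2N}\nabla_aj\approx F\delta^n+K\delta^{(N)}=:(A\bd)^n .
\]
The left side is affine in $(\bx,\bd)$. So the equilibrium equations read
\[
(A+B)\bd+\mathbf r(\bx)=0,
\]
with $B\approx0$ linear and $\mathbf r\approx0$ affine. The map $A$ has the bounded inverse
\[
(A^{-1}\mathbf f)^n=F^{-1}\big(f^n-f^{(N)}\big)+(F+K)^{-1}f^{(N)} .
\]
On linear maps $\cn{\cdot}$ is an operator norm, so the Neumann series shows that $A+B$ has a bounded inverse for large $N$. There is then exactly one equilibrium, given by the affine map $\bd=-(A+B)^{-1}\mathbf r(\bx)\approx0$. That is, $\widehat b^n(\bx)\approx g(x^n,x^{(N)})$.

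\medskip\noindent
\textbf{Step 3: The value.} The function $V^n_t(\bx)=\cJ^n(\bx,\widehat\bb(\bx))$ is a nonnegative quadratic. Substituting Step~2 into~\eqref{eq:J} and using Lemma~\ref{lem:calc}(b),
\[
V^n_t(\bx)\approx j\big(x^n,x^{(N)},g(x^n,x^{(N)}),g(x^{(N)},x^{(N)})\big)=v_t(x^n,x^{(N)}).
\]
This closes the induction. It has $T$ steps, so one choice of $N_0$ and $C$ serves for all $t$.
\end{proof}

\section{Proof of the Mean-Field Limit}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(\mathbf Y,\boldsymbol\beta)$ be the predictions and actions under either policy. For an affine map $\ell$ with values in $\R^{d_z}$, Minkowski's inequality gives
\begin{equation}\label{eq:mink}
\Ln{\ell(\mathbf Y_t)}\le C\cn\ell\big(1+\max_k\Ln{Y^k_t}\big).
\end{equation}
By Theorem~\ref{thm:policy} or by~\eqref{eq:dec}, $\beta^n_t$ is an affine function of $\mathbf Y_t$ with coefficient norm at most $C$. By independence, $\Ln{Z^n_t\beta^n_t}\le C\Ln{\beta^n_t}$. Forward induction in~\eqref{eq:dyn} now bounds every $\Ln{Y^n_t}$ and $\Ln{\beta^n_t}$ by $C$.

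Put $\Delta_t=Y^{(N)}_t-\Yb_t$. Averaging~\eqref{eq:dyn} and subtracting~\eqref{eq:dec},
\[
\Delta_{t+1}=(\theta+\tb)\Delta_t+M_t\big(\beta^{(N)}_t-g_t(\Yb_t,\Yb_t)\big)+\frac1N\sum_n(Z^n_t-M_t)\beta^n_t .
\]
Under the decentralized policy, $\beta^{(N)}_t-g_t(\Yb_t,\Yb_t)=G_1\Delta_t$. Under the centralized policy it equals $(G_1+G_2)\Delta_t$ up to an error of $L^2$ norm at most $C/N$, by Theorem~\ref{thm:policy} and~\eqref{eq:mink}. Given $\mathbf Y_t$, the terms of the last sum are centered and uncorrelated, by independence and Assumption~\ref{as:moments}. They are thus orthogonal in $L^2$, and their average has norm at most $C/\sqrt N$. Therefore
\[
\Ln{\Delta_{t+1}}\le C\Ln{\Delta_t}+C/\sqrt N,\qquad \Delta_0=0,
\]
which proves the bound. The three limits follow from $\E\|\xi\|\le\Ln\xi$ and the triangle inequality.
\end{proof}

\section{Agreement with the Original Formulas}\label{app:dictionary}

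This appendix checks that the two policies above are those of~\cite{MEMOA}. The preceding proofs do not depend on it.

\paragraph{The Centralized Policy.}
The recursion~\eqref{eq:stage} is the dynamic programming equation of~\cite[Appendix~B]{MEMOA}. By Assumption~\ref{as:moments} it is invariant under relabeling the agents. Its unique solution therefore has the form
\[
\widehat b^n_t(\bx)=G^N_1x^n+G^N_2\sum_{k\ne n}x^k+H^N
\]
stated in~\cite[Theorem~2]{MEMOA}. In this notation, Theorem~\ref{thm:policy} shows that $G^N_1-G_1$, $NG^N_2-G_2$ and $H^N-H$ are $O(1/N)$.

\paragraph{Misprints.}
The backward recursion in Algorithm~1 of~\cite{MEMOA} should be initialized at time $T$. Three further corrections in Appendix~D there affect the policy.
\begin{enumerate}
\item In $Q_1$, the term $(\kappa+\kb)M^{(2)}_Z+\gamma I$ lacks the factor $w_t$.
\item In $Q_2$, the first term lacks the factor $\kb$.
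\item In $\varphi_2$, the expression $-\kappa\tb-\kb\theta$ should be $\kappa\tb-\kb\theta$.
\end{enumerate}
The two missing factors are present in the blocks $Q^N_1,Q^N_2$ from which $Q_1,Q_2$ are obtained. Restoring them gives $Q_1=F$ and $Q_2=K$. The sign error comes from the matrix $\mathbf L_n$ of~\cite[Appendix~B]{MEMOA}, which has $\Theta_n-\overline\Theta/N$ where the dynamics give $\Theta_n+\overline\Theta/N$.

\paragraph{The Decentralized Policy.}
The matrices $F,K$ of~\cite{MEMOA} are those of~\eqref{eq:PR}, and its $M^{(1)}_Z$ is our $M$. The matrices it calls $M$ and $E$ are $F^{-1}$ and $-(F+K)^{-1}KF^{-1}$, whose sum is $(F+K)^{-1}$. In our notation, its definitions of the gains say that
\[
\begin{gathered}
D_1:=FG_1+M^\top P\theta,\qquad D_3:=(F+K)H+M^\top s,\\
D_2:=(F+K)G_2+KG_1+M^\top\big(R\theta+(P+R)\tb\big)
\end{gathered}
\]
all vanish. The equations $D_1=0$, $D_1+D_2=0$ and $D_3=0$ are~\eqref{eq:gains}. After the corrections, its updates for $\Lambda_1,\Lambda_2,\chi_1$ collect to
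\begin{align*}
\varphi_1&=G_1^\top D_1+\theta^\top P(\theta+MG_1),\\
\varphi_2&=G_1^\top D_2+\theta^\top\big[R(\theta+MG_1)+(P+R)(\tb+MG_2)\big],\\
\psi_1&=G_1^\top D_3+\theta^\top\big[(P+R)MH+s\big].
\end{align*}
Here we used that $\Lambda_1$, and hence $P$, is symmetric by~\eqref{eq:gradv}. Since $D_1=D_2=D_3=0$, these updates are~\eqref{eq:ric}. The remaining variables $\Lambda_3,\Lambda_4,\chi_2$ of Algorithm~1 enter neither these updates nor the gains.

\end{document}
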